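# Flocking from a Disconnected Start: Distributed Control of Planar Robotic Swarms at Any Visibility Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed flocking controllers are scored by their total velocity variation relative to a centralized controller, and they are usually analyzed on connected graphs. However, a large random swarm with a fixed density and visibility radius is disconnected. This paper shows that locality nevertheless costs only a constant factor. We consider $n$ point robots placed independently in a disc of radius $\sqrt n$, with a density within a constant factor of uniform. They share a clock and coordinate axes, measure only relative states (without noise), and may send messages of any length. For every visibility radius, we give a randomized controller with bounded speed and acceleration that, with high probability, brings arbitrary bounded initial velocities exactly to their average in $O(\sqrt n)$ steps. It tolerates adversarial link outages of bounded duration. For i.i.d. initial velocities, the expected variation meanwhile decays like $t^{-2}$ up to logarithms, so its total over any polynomial horizon is bounded independently of $n$. Among controllers of bounded speed, neither the time $\sqrt n$ nor the worst-case exponent $2$ can be improved. Our constants are very large.

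## 1 Introduction

Robotic swarms are meant to be large, while each robot sees only a short distance. Flocking, in which the robots must agree on a velocity, is a standard test of whether such local views suffice. [Tolstaya et al., 2020] and [Cohen and Agmon, 2021] train Graph Neural Networks (GNNs) for this task. The latter place $n$ robots uniformly in a disc of radius $\sqrt n$ and give them a visibility radius $R$. They report the total velocity variation (TVV) relative to a centralized controller as $n$, $R$ and the initial speed vary. Behind these experiments lies a question that precedes the choice of architecture: *can any distributed controller keep this ratio bounded as the swarm grows?*

There are two reasons for doubt. First, averaging with neighbors is slow in the plane: even on a fixed lattice, its TVV grows like $\log n$ [Bamieh et al., 2012]. Second, the mean degree is only about $R^2$. A constant fraction of the robots thus start isolated, and for small $R$ there is no giant component [Penrose, 2003]. Robots must then move in order to communicate, yet relative motion is exactly what the TVV charges. They also have no common frame of rest in which to arrange a meeting.

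This paper answers the question affirmatively for every $R>0$ and every horizon polynomial in $n$. In Theorem 1, we prove that a single controller achieves the following:

- For arbitrary bounded initial velocities, it reaches their exact average in $O(\sqrt n)$ steps with high probability, and it restores the initial formation.
- For i.i.d. bounded initial velocities, its expected variation at time $t=O(\sqrt n)$ is $O(t^{-2}\log^{26}t)$.

Theorem 2 shows that the time is optimal among controllers of bounded speed, and that so is the exponent $2$ for a smooth velocity law.

The controller works at doubling scales. Where velocities already roughly agree, robots make short, slow moves and form a temporary relay mesh. A few fast scouts connect each mesh to a much larger region. One working mesh therefore yields another at twice the scale, and rare lucky regions suffice to start the process.

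The result concerns what local information permits. The controller is designed by hand, uses unrestricted messages and exact measurements, and treats robots as points. Its constants are far too large for practical use.

## 2 Related Work

[Jadbabaie et al., 2003] and [Tanner et al., 2007] prove alignment under connectivity assumptions along the trajectory. [Zavlanos et al., 2009] preserve connectivity that is present initially, while [Cucker and Smale, 2007] use interactions of infinite range. Closest to our setting, [Chen et al., 2012] study a Vicsek-type rule with random initial states and small speeds. They identify the connectivity threshold, which is $R\asymp\sqrt{\log n}$ in our units, as essentially the smallest radius for synchronization. By allowing memory and messages, we handle every constant radius and every constant bound on the initial speeds.

On fixed two-dimensional graphs, [Berthier et al., 2020] accelerate the mean-square error of gossip from $t^{-1}$ to $t^{-2}$. [Metelev et al., 2023] exhibit obstacles to acceleration on time-varying connected graphs. In both works the graphs are given, whereas our robots must create their links and pay for doing so.

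Mobility is known to help communication. [Kesten and Sidoravicius, 2005] prove that a rumor spreads at linear speed among random walkers, and [Sarwate and Dimakis, 2012] study gossip among mobile agents. There, motion is free and never stops. Deliberate message ferrying appears in [Li and Rus, 2000] and [Zhao et al., 2004], and planned intermittent connectivity in [Kantaros and Zavlanos, 2017]. Our scouts borrow this idea, but work without a shared map. Growth from rare seeds is borrowed from bootstrap percolation [Aizenman and Lebowitz, 1988].

**Notations.** $|\cdot|$ is the Euclidean norm, $B(z,\varrho)$ is a closed disc, and $\mathcal D:=B(0,\sqrt n)$. Positive constants $C,c$, and those implicit in $O(\cdot)$ and $\Omega(\cdot)$, may change between occurrences. Unless stated otherwise, they depend only on the parameters $R,v,a,L,\Lambda$ introduced next.

## 3 Flocking Model

At integer times, robot $i$ has position $p_i$ and velocity $v_i$, and it chooses an acceleration with $|u_i|\le a$:
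$$p_i(t+1)=p_i(t)+v_i(t)+\tfrac12u_i(t),\qquad v_i(t+1)=v_i(t)+u_i(t).\tag{1}$$
Acceleration is constant between integer times. We call $x_i:=p_i(0)$ the robot's *home*. We write $w_i:=v_i(0)\in[-v,v]^2$ and $\bar w:=\frac1n\sum_iw_i$. The pair $(x_i,w_i)$ is the robot's *record*.

Homes are i.i.d. with a density $f$ on $\mathcal D$ satisfying $1/\Lambda\le\pi nf\le\Lambda$. A disc $B(z,\varrho)$ with $z\in\mathcal D$ and $\varrho\le\sqrt n$ contains a disc of radius $\varrho/2$ lying in $\mathcal D$. Hence
$$\frac{\varrho^2}{4\Lambda}\le\mathbb E\,\#\{i:x_i\in B(z,\varrho)\}\le\Lambda\varrho^2,\tag{2}$$
and the upper bound holds for every disc.

Two robots can be *linked* at time $t$ only if they are within distance $R$. An adversary who sees everything decides which such links work. Its only restriction is that robots within distance $R$ at $L$ consecutive times are linked at one of those times. Thus $L=1$ means that links never fail.

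Linked robots measure each other's relative position and velocity, and they exchange messages. A message travels one hop per step. In a *local controller*, each robot acts on these observations and its private coins. Robots share a clock and coordinate axes. They know $n,R,v,a,L,\Lambda$, but not $f$. They do not know their absolute positions or velocities, so they cannot simply agree to stop.

Performance is measured by
$$\mathrm{Var}_t:=\frac1n\sum_i\Big|v_i(t)-\frac1n\sum_jv_j(t)\Big|^2,\qquad \mathrm{TVV}_T:=\sum_{t=0}^{T}\mathrm{Var}_t.$$

## 4 A Multi-Scale Controller

Set
$$V:=2v+1,\qquad A:=2\lceil250L/R\rceil,\qquad \beta:=R/(8L).$$
A constant $\Gamma\ge12$ is fixed in Lemma 4, after which $k_0$ is taken sufficiently large. Constants appearing before Lemma 6 do not depend on $k_0$.

The controller runs phases $k=k_0,\dots,K$, where $K:=\lfloor\log_2\sqrt n\rfloor$. This stopping rule is its only use of $n$. If $K<k_0$, it does nothing. In phase $k$ we write
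$$r:=2^k,\qquad s:=k^4,\qquad h:=Ar.$$
The phase occupies the times $[11h,22h)$ and consists of eleven stages of $h$ steps each.

### 4.1 Messages and Base Trajectories

Every message contains the sender's entire history. A robot knows its motion relative to its *free trajectory* $x_i+tw_i$, and linked robots can convert between their frames. Thus all the instructions below use only relative quantities.

We say that $j$ *hears from* $i$ during a stage if a chain of messages leads from $i$ to $j$ within that stage. Each robot hears from itself.

Robot $i$ keeps an estimate $e_i$ of the flock's velocity, which defines its *base* $b_i(t):=x_i+te_i$. Initially $e_i=w_i-g_i$, where $g_i$ is uniform in $B(0,2V)$. Later estimates are averages of initial velocities, so always $|e_i|\le3V$.

Suppose a robot has position $p$ and velocity $q$ relative to a straight-line trajectory. It can *steer* onto that trajectory in $2m$ steps, by applying
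$$-\frac{p+3mq/2}{m^2}\ \text{ for $m$ steps, then }\ \frac{p+mq/2}{m^2}\ \text{ for $m$ steps}.\tag{3}$$
Its relative speed stays at most $|q|+|p|/m$.

### 4.2 Relay Meshes and Tours

In each phase, each robot independently becomes a *station* with probability $k^{-6}$, and independently a *scout* with probability $k^2/r^2$. It also draws a uniform point $\xi_i$ of the cross
$$\big([-5s,5s]\times\{0\}\big)\cup\big(\{0\}\times[-5s,5s]\big),$$
and a uniform number with which to select an entry from a list. We cut each of the two arms into $P:=\lceil40s/R\rceil$ equal *pieces*, of length at most $R/4$. The stages are as follows.

**Scan.** Stations stay on their bases. Every other robot follows, relative to its base, a closed walk with $O(s^2)$ edges in the grid $(R/4)\mathbb Z^2$. The walk passes within $R/4$ of every point of $B(0,2s)$. The robot rests for $L$ steps at each vertex and gives all edges an equal share of the time, so as to finish within $r/k^5$ steps. It then waits on its base.

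**Deploy.** A non-station $i$ lists the stations to which it was linked during the Scan and whose homes lie in $B(x_i,s)$, ordered lexicographically by home. It selects one of them, $j$, uniformly and steers to the *post* $b_j(t)+\xi_i$. Stations, and robots with empty lists, use their own bases as posts. A station and the robots that selected it form a *crew*.

**Relay.** All robots hold their posts.

**Tour.** A touring robot visits a constant number of *stops*. Relative to its free trajectory, these are the points of $(r/16)\mathbb Z^2$ in $B(0,(\Gamma+9+88AV)r)$. The stops get equal shares of the first $r/(64V)$ steps, and the rest of the stage is used to steer back to the post. Robots that do not tour hold their posts.

At each stop the robot performs a *probe*. For every $g$ in a fixed finite $\beta/4$-net of $B(0,4V+\beta)$, it accelerates to velocity $w_i+g$ in $O(1)$ steps and then coasts for $\lceil8s/\beta\rceil$ steps.

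### 4.3 The Algorithm

An *Exchange* consists of four stages: Relay, Tour, Relay, Tour. The scouts make the first Tour. Robot $i$ is *served* if there is a scout $j$ with $|x_i-x_j|\le r$ such that $j$ hears from $i$ in the first Relay and $i$ hears from $j$ in the second. Since messages contain histories, $i$ knows whether it was served. The unserved robots make the second Tour.

> **Algorithm 1** Multi-Scale Flocking (robot $i$)
>
> 1. Draw $g_i$, set $e_i:=w_i-g_i$, and steer to the base by time $11A2^{k_0}$.
> 2. **For** $k=k_0,\dots,K$:
>    - Scan, then Deploy.
>    - Perform two Exchanges.
>    - **Return:** set $e_i$ to the average of $w_j$ over the known records with $x_j\in B(x_i,\Gamma r)$, and steer to the new base.
> 3. Coast forever.

### 4.4 Convergence Analysis

**Theorem 1.** *Fix $R,v,a>0$, an integer $L\ge1$ and $\Lambda\ge1$. There are $C,c>0$ such that the following holds in the model of Section 3, for all $n\ge2$ and every link adversary. Alg. 1 always satisfies $|u_i|\le a$ and $|v_i|\le C$. Moreover:*

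*(i) Let the initial velocities be arbitrary in $[-v,v]^2$, possibly depending on the homes but not on the coins. With probability at least $1-Ce^{-c\log^2n}$,*
$$v_i(t)=\bar w,\qquad p_i(t)=x_i+t\bar w\qquad\text{for all $i$ and all }t\ge C\sqrt n.$$

*(ii) If the initial velocities are also i.i.d. and independent of the homes, then for all $t\ge0$,*
$$\mathbb E\,\mathrm{Var}_t\le C\,\frac{\log^{26}(t+2)}{(t+1)^2}+Ce^{-c\log^2n}.$$
*In particular, $\mathbb E\,\mathrm{TVV}_T\le C$ for all $T\le e^{c\log^2n}$.*

For velocities uniform in $[-v,v]^2$, every controller, centralized or not, pays at least $\mathbb E\,\mathrm{Var}_0\ge v^2/3$. Part (ii) thus bounds the ratio to the centralized optimum independently of $n$.

We may assume $K\ge k_0$, since bounded $n$ is covered by enlarging $C$.

**Lemma 1.** *The speed and acceleration bounds hold. During a Scan, every robot's speed relative to its base is $O(k^{13}/r)$.*

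*Proof.* Each edge of a Scan has length $R/4$ and receives $\Omega(r/k^{13})$ steps. By (3), the relative speed is $O(k^{13}/r)$ and the acceleration is $O(k^{26}/r^2)$.

Every base, post and stop of robot $i$ has bounded velocity and stays within $O(r)$ of $x_i$ during the phase. Probes take $O(s)$ steps at bounded speed, and their $O(1)$ acceleration steps can respect the bound $a$. All remaining maneuvers, including the initial one, have $\Omega(r)$ steps. By (3), they have bounded speed and acceleration $O(1/r)$. For large $k_0$, all accelerations are at most $a$. ∎

We next define two properties of a point $y\in\mathcal D$. It is *$k$-coherent* if, at the start of phase $k$, all robots with homes in $B(y,3r)$ satisfy
$$22h\,|e_i-e_j|\le\frac{|x_i-x_j|+s}{100}.\tag{4}$$
Until the Return, $b_i(t)-b_j(t)$ then differs from $x_i-x_j$ by at most the right side of (4).

The *intended post* of a non-station $i$ is the one its coins would select if its list contained every station with home in $B(x_i,s)$. The point $y$ is *$k$-regular* if:

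- **(G1)** For all $z\in\mathcal D\cap B(y,(\Gamma+7)r)$, the disc $B(z,s)$ contains between $s^2/(32\Lambda)$ and $8\Lambda s^2$ homes.
- **(G2)** For all $z\in\mathcal D\cap B(y,3r)$, the disc $B(z,s)$ contains a station's home, and $B(z,r)$ contains a scout's home.
- **(G3)** For every station with home in $B(y,3r)$, each piece of its cross contains the intended post of a non-scout.

Regularity depends only on the homes in $B(y,(\Gamma+8)r)$ and the phase-$k$ coins of their robots.

In Lemmas 2–4, we assume that $k_0\le k\le K$ and that $y$ is $k$-coherent and $k$-regular. The *core* is the set of robots with homes in $B(y,r)$. We use the following consequence of the link model:

**(C)** If two robots are within $R/2$ at a real time $t$, and their relative speed is at most $R/(2L)$ on $[t,t+L]$, then they are linked at some time in $[t,t+L)$.

**Lemma 2.** *For every station with home in $B(y,2r+s)$, each piece of its cross contains the post of a non-scout. In every Relay, any two robots with homes in $B(y,2r)$ hear from each other. Every core robot is served in both Exchanges.*

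*Proof.* Take a non-station $i$ with home in $B(y,2r+2s)$ and a station $j$ with $|x_j-x_i|\le s$. By (4), $|b_j-b_i|\le2s$ and $|e_j-e_i|\le s/r$. Their base offset therefore changes by at most $1/k\le R/4$ during the scanning walk. At some vertex, $i$ rests within $R/2$ of $j$, and the two are linked. So $i$ has the full list and takes its intended post. The first claim follows from (G3).

Members of such a crew have equal velocities during a Relay. Robots in the same piece or in touching pieces are within $R/2$. By (C), information crosses a crew in at most $2P+3$ windows of $L$ steps.

Now take $i,j$ with homes in $B(y,2r)$, and mark points at spacing at most $s$ along the segment $[x_i,x_j]\subset\mathcal D$. By (G2), there is a sequence of at most $5r/s$ stations with homes in $B(y,2r+s)$, leading from the station of $i$'s crew to that of $j$'s crew, in which consecutive homes are within $3s$.

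By (4), consecutive bases are within $4s$, so their crosses intersect at all times. Their relative speed is at most $s/r$. The robots nearest to an intersection are within $R/2$ of each other, so one more window passes information from a whole crew to the next crew. The total time is at most
$$\frac{5r}{s}(2P+4)L\le\frac{500Lr}{R}\le h.$$

Finally, by (G2), each core robot has a scout whose home is within $r$ of its own, and hence lies in $B(y,2r)$. The core robot is therefore served. ∎

The next lemma assumes nothing about the touring robot's own estimate.

**Lemma 3.** *A robot $j$ with home in $B(y,(\Gamma+7)r)$ is linked to a core robot during every Tour that it makes.*

*Proof.* Choose $y^*$ with $B(y^*,r/2)\subset\mathcal D\cap B(y,r)$. Let $e^*$ be the estimate of a station with home in $B(y,s)$. We work in the frame obtained by subtracting $te^*$ from all positions. By (4), each core station $\ell$ satisfies $|b_\ell(t)-x_\ell|\le r/50$ in this frame, and its base has speed at most $1/(1100A)\le\beta/12$.

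The free trajectory of $j$ is within $(\Gamma+8+88AV)r$ of $y^*$ and has speed at most $4V$. Hence some stop is within $r/16$ of $y^*$ when the Tour begins, and within $r/8$ when it is visited. The probe there stays in $B(y^*,r/4)$. One of its coasts has a velocity within $\beta/4$ of $(\beta,0)$. Let this coast start at the point $z$ at time $t_0$, and put $z':=z+(2s,0)$.

We now locate a cross near $z'$. Let $\ell$ minimize $d:=|b_\ell(t_0)-z'|$ among core stations, and put
$$z'':=z'-(b_\ell(t_0)-x_\ell).$$
Then $B(z'',2s)\subset B(y^*,r/2)$. By (G2), some station $\ell'$ has its home in $B(z'',s)$, and its whole crew lies in the core. Since $|x_{\ell'}-x_\ell|\le d+s$, inequality (4) gives
$$d\le|b_{\ell'}(t_0)-z'|\le s+\frac{d+2s}{100}.$$
It follows that $|b_{\ell'}(t_0)-z'|\le1.1s$.

Relative to $b_{\ell'}$, robot $j$ thus starts within $1.1s$ of $(-2s,0)$, with a velocity within $\beta/3$ of $(\beta,0)$. It reaches the vertical axis within time $5s/\beta$, at a height of absolute value below $3s$, and with at least $L$ steps of coasting left. This point lies on the cross.

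By Lemma 2, a non-scout core robot has its post within $R/4$ of that point. It is served, so it holds its post in both Tour stages. Now (C) applies. ∎

Let $S_i^k$ be the set of robots with homes in $B(x_i,\Gamma2^k)$, and let $a_i^k$ be their mean initial velocity.

**Lemma 4.** *Every robot $i$ with home in $B(y,6r)$ ends phase $k$ with $e_i=a_i^k$. If $\Gamma$ is large enough and $k<K$, then $y$ is $(k+1)$-coherent.*

*Proof.* Consider a robot with home in $B(y,(\Gamma+6)r)$. In each Exchange, it either tours or is served by a scout to which Lemma 3 applies. In both cases, its record reaches a core robot. In both cases, it also learns everything that all core robots knew after the first Relay of that Exchange.

After the first Exchange, every record from this disc is thus held by some core robot. The next Relay spreads these records to the whole core, by Lemma 2. The rest of the second Exchange delivers them to every robot with home in the disc. This proves the first claim.

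Now take $x_i,x_j\in B(y,6r)$ and put $d:=|x_i-x_j|\le\Gamma r$. If $\Gamma r\ge2\sqrt n$, then $a_i^k=a_j^k=\bar w$. Otherwise, $\mathcal D\cap B(x_i,\Gamma r)$ contains a disc of radius $\Gamma r/4$. Packing it with discs of radius $s$ and using (G1) gives
$$\#S_i^k\ge c_0(\Gamma r)^2/\Lambda.$$
The homes of $S_i^k\triangle S_j^k$ lie in an annulus with radii $\Gamma r\pm d$. A maximal $s$-separated subset of them has at most $C_0\Gamma r(d+s)/s^2$ points. Applying (G1) around these points gives
$$\#(S_i^k\triangle S_j^k)\le8C_0\Lambda\Gamma r(d+s).$$
Here $c_0$ and $C_0$ are absolute constants. Consequently,
$$|a_i^k-a_j^k|\le2V\,\frac{\#(S_i^k\triangle S_j^k)}{\#S_i^k}\le\frac{16C_0V\Lambda^2}{c_0\Gamma}\cdot\frac{d+s}{r}.$$
Fix $\Gamma$ so that the first factor on the right is at most $1/(4400A)$. Since $r$ and $h$ double in the next phase and $s$ increases, (4) follows for $k+1$. ∎

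It remains to start this growth near almost every robot. Call robot $i$ *lucky* if
$$|w_i-g_i|\le\varepsilon:=\frac{k_0^4}{4400A2^{k_0}}.$$
Given all homes and velocities, robots are lucky independently, each with probability $(\varepsilon/2V)^2$. Thus the homes, marked by their luck and their phase coins, are i.i.d., however the velocities were chosen.

We first analyze the *Poisson model*, in which the marked homes form a Poisson process of intensity $nf$. It also satisfies (2).

**Lemma 5.** *In the Poisson model, for $k_0\le k\le K$, each $y\in\mathcal D$ is $k$-regular with probability at least $1-e^{-ck^2}$.*

*Proof.* Take a $1$-net of $O(r^2)$ points in $\mathcal D\cap B(y,(\Gamma+7)r)$. Call a robot *ordinary* if it is neither a station nor a scout. By (2) and Chernoff bounds, the following hold at all net points $z$, except with probability $O(r^2e^{-ck^2})$:

- $B(z,s/2)$ contains the homes of a station and of at least $s^2/(32\Lambda)$ ordinary robots.
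- $B(z,2s)$ contains at most $8\Lambda s^2$ homes, of which at most $8\Lambda k^2$ belong to stations.
- $B(z,r/2)$ contains a scout's home.

These imply (G1) and (G2).

Condition on such homes and roles. Fix a station as in (G3), a piece of its cross, and a net point $z$ within distance $1$ of its home. Each ordinary robot from $B(z,s/2)$ has this station among at most $8\Lambda k^2$ candidates. It therefore intends the given piece with probability $\Omega(1/(k^2s))$, independently of the others. The piece is missed with probability at most $e^{-cs/k^2}=e^{-ck^2}$.

There are $O(r^2k^2s)$ such pieces. Since $r=2^k$, all prefactors are absorbed for large $k_0$. ∎

Call $y\in\mathcal D$ a *$k$-seed* if all robots with homes in $B(y,3\cdot2^{k_0})$ are lucky, and $y$ is $l$-regular for all $k_0\le l\le k$. The choice of $\varepsilon$ makes a seed $k_0$-coherent. By Lemma 4, it is then $l$-coherent for all $k_0\le l\le k$.

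**Lemma 6.** *In the original model, for $x\in\mathcal D$ and $k_0\le k\le K$, the disc $B(x,r/2)$ contains a $k$-seed with probability at least $1-Ce^{-ck^2}$.*

*Proof.* We may assume that $k$ is large compared with $k_0$. Let $m:=\lfloor k/2\rfloor$. Choose $M=\Theta(2^k)$ candidates in $\mathcal D\cap B(x,r/2)$, at mutual distances greater than $2(\Gamma+8)2^m$. In the Poisson model, the events that they are $m$-seeds are independent.

Each of these events has probability at least a constant $p_0>0$. Indeed, by Lemma 5 and the choice of $k_0$, a candidate $y$ is regular at all levels up to $m$ with probability at least $3/4$. By Markov's inequality, $B(y,3\cdot2^{k_0})$ contains at most $N_0:=36\Lambda4^{k_0}$ homes with probability at least $3/4$. Luck is independent of both events, so we may take $p_0=\frac12(\varepsilon/2V)^{2N_0}$.

Let $E$ be the event that no candidate is a $k$-seed. A union bound over the levels above $m$ gives
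$$\mathbb P_{\rm Poi}(E)\le e^{-p_0M}+Mk\,e^{-ck^2/4}\le Ce^{-c'k^2}$$
for some $c'>0$.

The original model is the Poisson model conditioned on having $n$ points, an event of probability at least $1/(e\sqrt n)$. The event $E$ depends only on the points in $B(x,(\Gamma+9)r)$. Let $N_{\rm out}$ count the points outside this disc. By independence,
$$\mathbb P(E)\le e\sqrt n\;\mathbb P_{\rm Poi}(E)\,\max_j\mathbb P_{\rm Poi}(N_{\rm out}=j).$$
If $\mathbb EN_{\rm out}\ge n/2$, the maximum is $O(n^{-1/2})$. Otherwise $n=O(r^2)$ by (2). In both cases, $\mathbb P(E)\le Cr\,\mathbb P_{\rm Poi}(E)$, and the factor $r$ is absorbed. ∎

*Proof of Theorem 1.* The bounds on speed and acceleration are Lemma 1.

(i) By Lemma 6, a $K$-seed exists except with probability $Ce^{-c\log^2n}$. The diameter of $\mathcal D$ is less than $4\cdot2^K$, so Lemma 4 gives $e_i=a_i^K=\bar w$ for every robot. Phase $K$ ends at time $22A2^K\le22A\sqrt n$, with every robot on its base.

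(ii) Times before phase $k_0+1$ are covered by enlarging $C$, and times after phase $K$ are covered by (i). So let $t$ belong to a phase $k>k_0$. Call a robot *covered* if its home is within $r$ of a $k$-seed.

Take an $r/2$-net of $\mathcal D$ with $O(n/r^2)$ points, and let $N_x$ count the homes within $r/2$ of the net point $x$. By (2), $\mathbb EN_x^2=O(r^4)$. By Cauchy–Schwarz and Lemma 6, the expected fraction of uncovered robots is at most $Ce^{-ck^2}$. The expected fraction of scouts is $k^2/r^2$. Both groups have bounded speed.

A covered non-scout $i$ never tours, by Lemma 2. By Lemma 4, applied at levels $k-1$ and $k$, its estimate changes from $a_i^{k-1}$ to $a_i^k$. Its post is within $O(s)$ of its old base, with relative speed at most $s/r$. At the Return, its old and new bases are within $22h|a_i^k-a_i^{k-1}|$ of each other. Lemma 1 and (3) thus give, throughout the phase,
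$$|v_i(t)-\bar w|\le C\big(k^{13}/r+|a_i^{k-1}-\bar w|+|a_i^k-\bar w|\big).$$

Given the homes, independence of the velocities yields $\mathbb E|a_i^k-\bar w|^2\le V^2/\#S_i^k$. Given $x_i$, the variable $\#S_i^k-1$ is binomial with parameters $n-1$ and $q$, where $nq\ge r^2/(4\Lambda)$ by (2). Hence
$$\mathbb E[1/\#S_i^k]\le1/(nq)=O(r^{-2}),$$
and the same holds at level $k-1$.

Since $\mathrm{Var}_t\le\frac1n\sum_i|v_i(t)-\bar w|^2$, we obtain $\mathbb E\,\mathrm{Var}_t=O(k^{26}/r^2)$. As $t=\Theta(r)$, this is the claimed bound. Summing over $t$ bounds the TVV. ∎

## 5 Extensions

**Deterministic homes.** Suppose the homes are fixed and distinct, and the actual counts satisfy (2) for all $z\in\mathcal D$ and $\varrho_0\le\varrho\le\sqrt n$. Then Theorem 1 still holds, with constants that also depend on $\varrho_0$. Indeed, Lemmas 1–4 are deterministic. Lemma 5 holds with binomial in place of Poisson counts. In Lemma 6, independence comes from the coins, and no conditioning is needed. The two moment bounds in the proof of (ii) follow directly from the counts.

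**Collisions.** Random homes admit no uniform clearance, but we can ensure that, almost surely, no two robots ever coincide. Run Alg. 1 on nominal trajectories, with parameters $R/2$ and $a/2$. Robot $i$ flies at offset $\phi(t)\zeta_i$ from its nominal trajectory, where $\zeta_i$ is uniform in $B(0,R/4)$. The function $\phi$ rises from $0$ to $1$ as in (3), during a sufficiently large constant number of initial steps, and then stays at $1$. Robots announce their offsets and ignore links of nominal length above $R/2$. Theorem 1 persists, with final positions displaced by at most $R/4$.

Given the initial states and all other coins, only finitely many nominal runs are possible up to any fixed time, one per link pattern. In each run, a collision of $i$ and $j$ requires $\zeta_i-\zeta_j$ to lie on a fixed piecewise smooth curve, which has probability zero.

## 6 Limits of Local Controllers

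We say that a controller has *speed bound* $U$ if $|v_i(t)-w_i|\le U$ in every run, with any number of robots. The proof of Lemma 1 gives such a bound for Alg. 1.

**Theorem 2.** *Let $n\ge2$, let the homes be uniform, and let links never fail. Let the initial velocities be i.i.d. and independent of the homes.*

*(i) Suppose their two coordinates are independent, with density $v^{-1}\cos^2(\pi x/2v)$ on $[-v,v]$. There is $c=c(R,v,U)>0$ such that every local controller with speed bound $U$ satisfies, whenever $t+1\le c\sqrt n$,*
$$\mathbb E\,\mathrm{Var}_t\ge\frac{c}{(t+1)^2},\qquad \mathbb P\big(v_1(t)=\bar w\big)\le16^{-(n-1)}.$$

*(ii) Suppose they are uniform in $[-v,v]^2$. Then every local controller satisfies $\mathbb E\,\mathrm{Var}_t\ge v^2/32$ for all $t\le1/(8R^2)$.*

*Proof.* We use the identity $\mathrm{Var}_t=\frac1{2n^2}\sum_{i,j}|v_i(t)-v_j(t)|^2$.

(i) Put $U':=U+V$ and $\varrho:=(R+2U')(t+1)$, and choose $c$ so that $\varrho\le\sqrt n/4$. Deleting all robots with homes outside $B(x_i,\varrho)$ does not change $v_i(t)$. Indeed, by induction on $\tau$, the two runs agree at time $\tau$ inside $B(x_i,\varrho-\tau(R+U'))$, and this disc contains robot $i$ for $\tau\le t$.

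Condition on the homes and coins. The first coordinate of $v_i(t)$ is then a function $F$ of the $N_i$ initial velocities from $B(x_i,\varrho)$. Since observations are relative, adding $(\theta,0)$ to all these velocities adds $\theta$ to $F$.

We apply Le Cam's two-point method. The square root of the coordinate density has a derivative of $L^2$ norm $\pi/(2v)$. By subadditivity of the squared Hellinger distance, the shifted and unshifted laws have total variation distance at most $\pi\theta\sqrt{N_i}/(2v)$. Take $\theta:=v/(\pi\sqrt{N_i})$, so that this bound is $1/2$.

Let $H$ be the event $|F-\mathbb EF|<\theta/2$. Its probability under the shifted law is at most $\mathbb P(H^c)$. Therefore $\mathbb P(H)\le\mathbb P(H^c)+1/2$, and $F$ has variance at least $\theta^2/16$.

If $|x_i-x_j|>2\varrho$, then $v_i(t)$ and $v_j(t)$ are conditionally independent. Their conditional mean squared difference is then at least $v^2/(16\pi^2N_i)$. With probability at least $1/2$, we have both $|x_i-x_j|>2\varrho$ and $N_i\le4(1+\varrho^2)$. The first bound follows.

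If some home $x_j$ lies outside $B(x_1,\varrho)$, then $v_1(t)$ does not depend on $w_j$, so $v_1(t)\ne\bar w$ almost surely. Such a home exists except with probability $(\varrho^2/n)^{n-1}\le16^{-(n-1)}$.

(ii) Run robot $i$ alone, and run the other robots without it. The true run agrees with these two runs until they first come within distance $R$. Robot $i$'s solo displacement does not depend on its uniform home. Hence such a contact occurs before time $t$ with probability at most $tR^2\le1/8$.

With probability at least $3/4$, robots $i$ and $j$ therefore have their solo velocities $w_i+z_i$ and $w_j+z_j$, where $z_i$ and $z_j$ depend only on coins. These velocities are within $v/2$ of each other with probability at most $\pi/16<1/4$. So $\mathbb E|v_i(t)-v_j(t)|^2\ge v^2/8$, which gives the claim. ∎

Part (ii) shows that the constant in Theorem 1 must grow at least like $R^{-2}$ as $R\to0$.

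## 7 Conclusions and Future Work

In this paper we showed that a planar swarm needs neither initial connectivity nor a growing visibility radius in order to flock. With exact relative sensing and unrestricted messages, a randomized local controller reaches the average velocity in the optimal order of time, with high probability. For i.i.d. uniform initial velocities and polynomial horizons, its expected TVV is within a constant factor of the centralized optimum. Locality alone therefore does not force this ratio to diverge with the size of the swarm.

Our constant depends on the rarity of lucky regions, and it is far larger than the lower bound of order $R^{-2}$. Future work should determine the true dependence on $R$ and treat noisy measurements and robots of positive size. It also remains open whether messages of fixed width, such as those of a trained GNN, can attain the same guarantees.
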